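\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{microtype}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\SetKwInput{KwRequire}{Require}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\St}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sgn}{\operatorname{sgn}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A Finitely Terminating Quasi-Newton Method for Discounted Markov Decision Processes}
\author{Claude}
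\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we construct a layered quasi-Newton (LQN) method that solves a discounted Markov decision process (MDP) exactly from Bellman residuals and products with greedy-policy Jacobians. Each iteration makes at most three such queries. For $n$ states, $A$ actions, discount factor $\gamma$ and $\Lambda=1/(1-\gamma)$, the method reaches the optimal value vector after $O(nA(\log n+\Lambda\log 2\Lambda))$ iterations in exact arithmetic, whatever the rewards, the transitions, the initial vector and the number of optimal policies. Until then, the Euclidean residual decreases Q-linearly with factor $1-\Omega((1-\gamma)^2/n)$ and R-linearly with factor $\gamma$. This strengthens the guarantees of the line-search quasi-Newton method of Zhou, Mo and Yu, which has factor $1-\Theta((1-\gamma)^4/n^4)$ for $\gamma\ge1/2$, converges superlinearly after an unspecified time, and makes up to $n$ learning queries per iteration. The main tool is an inverse model that evaluates a changing policy exactly with $O(\log n)$ amortized queries per replaced action. We also prove that every deterministic method using these queries needs more than $A(n-1)$ of them. For a fixed discount factor, LQN is therefore optimal up to a factor $O(\log n)$.
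\end{abstract}

\section{Introduction}
The optimal value vector of a discounted Markov decision process (MDP) is the root of a piecewise-affine map, the Bellman residual. Value iteration (VI) and policy iteration (PI) approach this root in different ways \citep{Puterman1994}. Let the MDP have $n$ states, $A$ actions and discount factor $\gamma$, and write $\Lambda=1/(1-\gamma)$. A step of VI evaluates the residual once and contracts it by the factor $\gamma$. A step of PI solves a linear system, and in return PI finds the exact solution within $O(nA\Lambda\log2\Lambda)$ steps, independently of the rewards and transitions \citep{Ye2011,HMZ2013,Scherrer2016}. No bound of this kind holds for VI or for modified policy iteration \citep{FeinbergHuang2014,FHS2014}.

Several methods aim at the fast convergence of PI with cheaper steps. Inexact policy iteration truncates the linear solve \citep{Gargiani2024}, and safeguarded Anderson acceleration extrapolates from past residuals \citep{Zhang2020}. The secant version of quasi-policy iteration (QPI) converges linearly with any prescribed factor in $(\gamma,1)$ and locally superlinearly \citep{QPI2026}. Our starting point is the line-search quasi-Newton (LSQN) method of \citet{ZhouMoYu2026}. In each iteration it refines an inverse model with up to $n$ \emph{learning queries}, which are products of the greedy-policy Jacobian with a vector. Their Theorems~3.5 and~4.3 show, without assuming a unique optimal policy, that the Euclidean residual converges Q-linearly and that the iterates either terminate or eventually converge with a prescribed Q-order $1+\nu$. For fixed algorithm parameters and $\gamma\ge1/2$, their linear factor is $1-\Theta((1-\gamma)^4/n^4)$.

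These superlinear results do not say when the fast phase starts. For LSQN, the analysis applies once the error is below the smallest positive action gap, which may be arbitrarily small. By comparison, Broyden's method solves a linear system in at most $2n$ steps \citep{Gay1979}. The difficulty in an MDP is that a change of policy invalidates the stored secant conditions. If the Jacobian is learned again for every policy evaluation, the bound for PI becomes $O(n^2A\Lambda\log2\Lambda)$ queries. \citet{GST2026} reduce exact solution deterministically to $O(nA)$ policy evaluations and approximate solves, but this still costs $O(n^2A)$ products for fixed $\gamma$. Their faster randomized reduction samples from an explicit list of the remaining actions. Black-box algorithms for $\ell_\infty$-contractions have a much milder dependence on $\Lambda$ (see \citealp{CLY2024}, and the exposition of OpenAI's polynomial-time algorithm by \citealp{Fearnley2026}), but their bounds grow with the required precision. We are thus led to two questions: \textit{Can a method with a constant number of queries per iteration terminate as quickly as PI is guaranteed to? And how many queries does an exact solution require?}

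In this paper, we answer both questions up to a factor $O(\log n)$, the second one for fixed $\gamma$. We propose a layered quasi-Newton (LQN) method with at most three queries per iteration, of which at most one is a learning query. From any initial vector, it reaches the optimal value vector after
\[
 O\bigl(nA(\log n+\Lambda\log2\Lambda)\bigr)
\]
iterations (Theorem~\ref{thm:finite}). For fixed $\gamma$, this lowers the query bounds above from $O(n^2A)$ to $O(nA\log n)$. Before termination, the Euclidean residual contracts in every iteration by the factor $1-\Omega((1-\gamma)^2/n)$, and it converges R-linearly with the dimension-free factor $\gamma$ (Theorem~\ref{thm:global}). Conversely, no deterministic method using the same queries is always exact after $A(n-1)$ of them (Theorem~\ref{thm:lower}). A randomized variant of LQN needs Bellman residuals only (Proposition~\ref{prop:free}). Unlike LSQN, our method uses VI steps, which drive an auxiliary sequence.

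The new ingredient of the method is its inverse model. The states are divided into $O(\log n)$ layers, each linearized at its own point, and only a block-triangular set of secant conditions is kept. These conditions suffice for exact policy evaluation, and they can be restored with $O(\log n)$ amortized queries after an action is replaced, although the new transition row has $n$ unknown entries. The other ingredients come from earlier work. The sign direction is that of \citet{ZhouMoYu2026}. Tests for suboptimal actions go back to \citet{MacQueen1967}, and we follow \citet{GST2026} in alternating exact evaluation, approximate solution and such a test, with an analysis that originates in \citet{Ye2011}. Triangular secant relations appear in the direct methods of \citet{ABS1984}. Our rule for merging layers is the logarithmic method of \citet{BentleySaxe1980}. Multilevel representations are also used to maintain the inverse of a matrix whose entries are known \citep{BNS2019}.

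Section~\ref{sec:method} describes the queries and the method. Section~\ref{sec:global} analyzes the inner learning procedure and proves the linear rates, and Section~\ref{sec:finite} proves finite termination. Section~\ref{sec:complexity} contains the lower bound, the derivative-free variant and the arithmetic cost.

\section{Layered Quasi-Newton Method}\label{sec:method}
In this section, we fix the notation and the queries, and then present the value update, the inverse model and the complete algorithm. All computations are in exact real arithmetic. Inequalities between vectors, minima of vectors and $\sgn(\cdot)$ are understood componentwise, and $\one$ is the all-ones vector. For a matrix $S$ and an index set $C$, we write $S_{\cdot,C}$ for the columns in $C$ and $S_{C,C}$ for the principal submatrix.

\subsection{Bellman Residual and Queries}\label{sec:queries}
Let $\St=\{1,\ldots,n\}$ with $n\ge2$ be the states, let $\{1,\ldots,A\}$ be the actions, and let $0<\gamma<1$. Action $a$ in state $i$ has reward $r_i^a$ and stochastic transition row $P_i^a$. Set
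\[
 q_i^a(v)=r_i^a+\gamma P_i^av,\qquad (Tv)_i=\max_aq_i^a(v),\qquad F(v)=v-Tv.
\]
A deterministic policy $\pi$ has reward vector $r_\pi$, transition matrix $P_\pi$, Jacobian $J_\pi=I-\gamma P_\pi$ and value $J_\pi^{-1}r_\pi$. Let $\pi_v$ be the greedy policy at $v$, with ties broken by the smallest action index, and put $J(v)=J_{\pi_v}$. Then $F(v)=J(v)v-r_{\pi_v}$.

We use the standard facts that $T$ is a $\gamma$-contraction in the $\ell_\infty$ norm and that its unique fixed point is the optimal value vector $v^*$ \citep{Puterman1994}. With $\Lambda=1/(1-\gamma)$, the triangle inequality and the Neumann series give
\begin{equation}\label{eq:basic}
 \norm{v-v^*}_\infty\le\Lambda\norm{F(v)}_\infty,\qquad
 \norm{F(v)}_\infty\le2\norm{v-v^*}_\infty,\qquad
 \norm{J_\pi^{-1}}_\infty\le\Lambda.
\end{equation}

The method knows $n$ and $\gamma$, and it accesses the MDP in two ways. A \emph{residual query} at $v\in\R^n$ returns $F(v)$. A \emph{learning query} $(z,u)$ returns $J(z)u$, where $u\in\R^n$ is arbitrary and $z$ is the point of an earlier residual query. In particular, the method does not read transition rows, multiply by a transposed Jacobian, or see the $Q$-factors of non-greedy actions. LSQN uses more information, since its descent certificate involves all near-active actions.

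\subsection{Direction Construction and Value Update}
The method keeps the iterates $v_k$, which decrease the $\ell_2$ residual, and auxiliary iterates $w_k$, which decrease the $\ell_\infty$ residual. Initially $w_0=v_0$. Define the sign direction and its step size by
\begin{equation}\label{eq:sign}
 b_k=\sgn(F(v_k)),\qquad \alpha_k=\frac{(1-\gamma)\norm{F(v_k)}_1}{(1+\gamma)^2n}.
\end{equation}
An \emph{iteration with proposal} $x\in\R^n$ selects
\begin{align}
 w_{k+1}&\in\argmin\bigl\{\norm{F(y)}_\infty:y\in\{w_k-F(w_k),\,x\}\bigr\},\label{eq:w}\\
 v_{k+1}&\in\argmin\bigl\{\norm{F(y)}_2:y\in\{v_k-\alpha_kb_k,\,w_{k+1}\}\bigr\}.\label{eq:v}
\end{align}
A \emph{plain iteration} is the same with $x$ omitted. As $F(v_k)$ and $F(w_k)$ are already known, these iterations need three and two residual queries, respectively. The step size \eqref{eq:sign} is explicit, so there is no backtracking.

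\subsection{The Layered Inverse Model}
Let $L=\lceil\log_2n\rceil$, and note that $L+1\le n$ and $2^L\le2n-2$. The model consists of a partition of $\St$ into possibly empty \emph{layers} $B_0,\ldots,B_L$, a \emph{base point} $z_l\in\R^n$ for each nonempty layer, a vector $\hat r\in\R^n$, and a matrix $S\in\R^{n\times n}$ with columns $s_1,\ldots,s_n$. The \emph{level} $l(i)$ of a state is the index of its layer. The \emph{model policy} $\pi$ takes in each state the action that is greedy at the base point of its layer:
\[
 \pi(i)=\pi_{z_{l(i)}}(i).
\]
This policy need not be greedy at any single point. Nevertheless, $J_\pi$ and $J(z_l)$ have the same rows in $B_l$, so a product with $J_\pi$ takes at most $L+1$ learning queries.

We call the model \emph{valid} if $\hat r=r_\pi$, the matrix $S$ is nonsingular, and the secant conditions
\begin{equation}\label{eq:secant}
 (J_\pi s_j)_i=I_{ij}\qquad\text{whenever } l(i)\ge l(j)
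\end{equation}
hold. With a single nonempty layer, \eqref{eq:secant} says that $S=J_\pi^{-1}$. In general it says that $J_\pi S$ is block triangular with identity diagonal blocks. The remaining blocks are unknown to the method.

The model is applied by block substitution. Given $y,c\in\R^n$ and an integer $h\ge0$, the operation $\textsc{Sweep}(y,c,h)$ performs
\begin{equation}\label{eq:sweep}
 y\leftarrow y+\sum_{j\in B_l}\bigl(c_j-(J(z_l)y)_j\bigr)s_j
 \qquad\text{for } l=L,L-1,\ldots,h,
\end{equation}
skipping empty layers, and returns $y$. It makes one learning query for each layer that it visits, and it does nothing if $h>L$.

\subsection{The Inner Learning Procedure}
Algorithm~\ref{alg:inner} receives a set $D$ of states whose actions are to be replaced by the greedy actions at a point $z$. It removes $D$ from the layers and merges it with enough of the lowest layers to form one new layer $C$. All states of $C$ receive the base point $z$, so that a single query gives information on all their rows. The procedure changes only the columns of $S$ in $C$.

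\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{\textsc{Inner-Learning}$(D,z)$}\label{alg:inner}
\KwRequire{The current model, a nonempty set $D\subseteq\St$, a point $z$ with known $F(z)$.}
Set $B_l\leftarrow B_l\setminus D$ for all $l$.\;
Find the least $h\in\{0,\ldots,L\}$ with $|D|+\sum_{l\le h}|B_l|\le2^h$, and set $C=D\cup B_0\cup\cdots\cup B_h$.\;
For each $j\in D$, set $s_j\leftarrow\textsc{Sweep}(s_j,0,h+1)$.\label{line:clean}\;
Query $J(z)s_j$ for $j\in C$, form $Y=(J(z)S)_{C,C}$, and set $S_{\cdot,C}\leftarrow S_{\cdot,C}Y^{-1}$.\label{line:normalize}\;
Query $J(z)z$, and set $\hat r_i\leftarrow(J(z)z-F(z))_i$ for $i\in C$.\label{line:reward}\;
Set $B_h\leftarrow C$, $z_h\leftarrow z$, and $B_l\leftarrow\emptyset$ for $l<h$.\;
\KwRet{$\textsc{Sweep}(0,\hat r,0)$}.\;
\end{algorithm}

Algorithm~\ref{alg:outer} organizes the iterations into rounds. A round proposes the value of the model policy, reduces the residual by
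\begin{equation}\label{eq:N}
 N=\lceil2\Lambda\ln(4\Lambda)\rceil
\end{equation}
plain iterations, and then tests which actions of the model policy have to be replaced. One more plain iteration follows each learning query, so that the residual continues to decrease while the model is being repaired.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{Layered quasi-Newton method}\label{alg:outer}
\KwRequire{Number of states $n$, discount factor $\gamma$, initial value vector $v_0$.}
\textit{Throughout the run, perform one plain iteration after every learning query, and return $v_k$ as soon as $F(v_k)=0$.}\;
Query $F(v_0)$. Set $w_0=\bar w_0=v_0$, $D_0=\St$, $S=I$, $\hat r=0$, and let all layers be empty.\;
\For{$t=0,1,\ldots$}{
 $x_t\leftarrow\textsc{Inner-Learning}(D_t,\bar w_t)$. Denote the resulting model policy by $\pi_t$.\;
 Perform one iteration with proposal $x_t$, and then $N$ plain iterations.\;
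 Let the \emph{checkpoint} $\bar w_{t+1}$ be the current $w_k$, and set $\rho_{t+1}=\norm{F(\bar w_{t+1})}_\infty$.\;
 With at most $L+1$ learning queries, compute
 $D_{t+1}=\{i\in\St:(J_{\pi_t}\bar w_{t+1}-\hat r)_i>4\Lambda\rho_{t+1}\}$.\label{line:test}\;
}
\end{algorithm}

We count each learning query as part of the plain iteration that follows it. Every iteration then makes at most three queries, and at most one of them is a learning query.

\begin{remark}
No initial inverse model has to be supplied. If some matrix $H$ is available, singular or not, the point $v_k-HF(v_k)$ may be added to the candidates in \eqref{eq:w} and \eqref{eq:v} at the price of one more residual query. Additional candidates do not affect the rates or the iteration bounds below.
\end{remark}

\section{Global Linear Convergence}\label{sec:global}
In this section, we first show that the inner learning procedure is well defined and evaluates the model policy exactly. We then count its queries. Finally, a descent estimate for the sign step leads to the linear rates in Theorem~\ref{thm:global}.

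\begin{lemma}\label{lem:valid}
Suppose that Algorithm~\ref{alg:inner} is called either on a valid model, or with $D=\St$ and a nonsingular $S$. Then $Y$ is nonsingular, the updated model is valid, and the returned vector is the value of the updated model policy $\pi^+$. This policy agrees with $\pi_z$ on $C\supseteq D$ and with the previous model policy outside $C$.
\end{lemma}
\begin{proof}
The level $h$ exists because $n\le2^L$, and the description of $\pi^+$ follows from the update of the layers.

\emph{Effect of a sweep.}
Suppose that \eqref{eq:secant} holds for all $i,j$ in the layers visited by a sweep. The step \eqref{eq:sweep} at level $l$ then adds $c_i-(J_\pi y)_i$ to $(J_\pi y)_i$ for $i\in B_l$, and it leaves $(J_\pi y)_i$ unchanged for $i$ in higher layers. As the levels are visited in decreasing order, the output satisfies
\begin{equation}\label{eq:sweep-output}
 (J_\pi y)_i=c_i\qquad\text{for every $i$ in a visited layer.}
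\end{equation}

\emph{Nonsingularity.}
Let $R=\St\setminus C$. The states of $R$ have levels above $h$, and they keep their levels, their actions and their columns of $S$. Hence \eqref{eq:secant} holds for $i,j\in R$ throughout the call. We claim that after line~\ref{line:clean},
\begin{equation}\label{eq:kernel}
 (J_{\pi^+}s_j)_i=0\qquad\text{for all } i\in R,\ j\in C.
\end{equation}
For $j\in D$, this is \eqref{eq:sweep-output} with $c=0$. For $j\in C\setminus D$, the previous level of $j$ is at most $h<l(i)$, so it follows from \eqref{eq:secant} for the previous model. Line~\ref{line:clean} adds multiples of columns in $R$ to columns in $D$, and so $S$ remains nonsingular. Therefore $J_{\pi^+}S_{\cdot,C}$ has rank $|C|$. Its rows in $R$ vanish by \eqref{eq:kernel}, and its rows in $C$ form $Y$. Thus $Y$ is nonsingular, and so is the matrix $S$ produced by line~\ref{line:normalize}.

\emph{Restoration of the secant conditions.}
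After line~\ref{line:normalize} we have $J_{\pi^+}S_{\cdot,C}=I_{\cdot,C}$, which gives \eqref{eq:secant} for every $j\in C$. For $j\in R$, the condition $l(i)\ge l(j)>h$ forces $i\in R$, and these relations were preserved. Line~\ref{line:reward} gives $\hat r=r_{\pi^+}$, because $J(z)z-F(z)=r_{\pi_z}$. The updated model is therefore valid. By \eqref{eq:sweep-output}, the final sweep solves $J_{\pi^+}y=r_{\pi^+}$.
\end{proof}

The next lemma shows that the cost of learning is governed by the total size of the sets $D$. It holds for an arbitrary sequence of sets and base points.

\begin{lemma}\label{lem:amortized}
Every call of Algorithm~\ref{alg:inner} makes at most $3n$ learning queries. A first call with $D_0=\St$, followed by calls with nonempty sets $D_1,\ldots,D_m$, makes in total at most
\begin{equation}\label{eq:amortized}
 n+2+4(L+1)\sum_{t=1}^m|D_t|
\end{equation}
learning queries.
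\end{lemma}
\begin{proof}
\emph{One call.}
Lines~\ref{line:clean}, \ref{line:normalize} and~\ref{line:reward} and the final sweep together make at most
\begin{equation}\label{eq:one-call}
 (L-h)|D|+|C|+1+(L-h+1)
\end{equation}
queries. Since $|D|\le|C|\le2^h$ and $L-h+1\le2^{L-h}$, this is at most $2^L+L+2\le3n$. In the first call $h=L$ and $C=\St$, so \eqref{eq:one-call} equals $n+2$.

\emph{A sequence of calls.}
In a later call, let $p$ be the number of states in $C\setminus D$ whose previous level is below $h$. We have
\begin{equation}\label{eq:promoted}
 |C|\le2(|D|+p).
\end{equation}
Indeed, if $h=0$ then $|C|\le1\le|D|$, and if $h\ge1$ then the minimality of $h$ gives $|D|+p>2^{h-1}\ge|C|/2$. By \eqref{eq:one-call}, \eqref{eq:promoted} and $|D|\ge1$, the call makes at most $(2L+4)|D|+2p$ queries.

Consider the potential $\Psi=\sum_{i\in\St}(L-l(i))$. It is nonnegative and vanishes after the first call. In a later call, each state of $D$ raises $\Psi$ by at most $L$, each of the $p$ states above lowers it by at least one, and all other states keep their levels. The values $p_t$ of $p$ in the later calls thus satisfy $\sum_{t=1}^mp_t\le L\sum_{t=1}^m|D_t|$. Summing the bounds $(2L+4)|D_t|+2p_t$ proves \eqref{eq:amortized}.
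\end{proof}

We next turn to the value update. \citet[Lemma~3.2]{ZhouMoYu2026} observed that $-b_k$ is a descent direction and used it to correct a quasi-Newton proposal. When it is used as a separate trial direction, its effect can be bounded without controlling which actions become greedy along the step.

\begin{lemma}\label{lem:sign}
For every $v_k\in\R^n$, the quantities in \eqref{eq:sign} satisfy
\[
 \norm{F(v_k-\alpha_kb_k)}_2^2\le\norm{F(v_k)}_2^2-\frac{(1-\gamma)^2}{(1+\gamma)^2n}\norm{F(v_k)}_1^2.
\]
\end{lemma}
\begin{proof}
Write $F(v_k-\alpha_kb_k)=F(v_k)+y$, where $y=-\alpha_kb_k+\xi$ and $\xi=Tv_k-T(v_k-\alpha_kb_k)$. The contraction property gives $\norm\xi_\infty\le\gamma\alpha_k$. Hence
\[
 F(v_k)^\top y\le-(1-\gamma)\alpha_k\norm{F(v_k)}_1,\qquad
 \norm y_2^2\le n(1+\gamma)^2\alpha_k^2.
\]
Expanding $\norm{F(v_k)+y}_2^2$ and substituting \eqref{eq:sign} proves the claim.
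\end{proof}

\begin{theorem}\label{thm:global}
Let $v_0\in\R^n$ be arbitrary, and set
\[
 \chi=\left(1-\frac{(1-\gamma)^2}{(1+\gamma)^2n}\right)^{1/2}.
\]
Every iteration of Algorithm~\ref{alg:outer} satisfies
\begin{equation}\label{eq:Q}
 \norm{F(v_{k+1})}_2\le\chi\norm{F(v_k)}_2,\qquad
 \norm{F(w_{k+1})}_\infty\le\gamma\norm{F(w_k)}_\infty.
\end{equation}
Moreover,
\begin{equation}\label{eq:R}
 (1-\gamma)\norm{v_k-v^*}_\infty\le\norm{F(v_k)}_2
 \le\min\bigl\{\chi^k\norm{F(v_0)}_2,\ \sqrt n\,\gamma^k\norm{F(v_0)}_\infty\bigr\}.
\end{equation}
\end{theorem}
\begin{proof}
The first inequality in \eqref{eq:Q} follows from \eqref{eq:v}, Lemma~\ref{lem:sign} and $\norm\cdot_1\ge\norm\cdot_2$. Since $w_k-F(w_k)=Tw_k$, the rule \eqref{eq:w} gives
\[
 \norm{F(w_{k+1})}_\infty\le\norm{Tw_k-T(Tw_k)}_\infty\le\gamma\norm{F(w_k)}_\infty.
\]
By \eqref{eq:v} and $v_0=w_0$, we also have $\norm{F(v_k)}_2\le\norm{F(w_k)}_2\le\sqrt n\norm{F(w_k)}_\infty$. Together with \eqref{eq:basic} and \eqref{eq:Q}, this proves \eqref{eq:R}.
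\end{proof}

For every admissible choice of parameters, the constants in \citet[Theorem~3.5]{ZhouMoYu2026} give a factor $\chi_{\rm LSQN}$ with
\[
 1-\chi_{\rm LSQN}^2\le\frac{(1-\gamma)^4}{n^2(1+\gamma\sqrt n)^4}.
\]
Thus $\chi<\chi_{\rm LSQN}$ always holds, and for $\gamma\ge1/2$ the guaranteed relative decrease per iteration is larger by a factor $\Omega(n^3\Lambda^2)$. Theorem~\ref{thm:global} does not depend on the quality of the proposals. Their role is to make the method terminate, as the next section shows.

\section{Finite Termination}\label{sec:finite}
In this section, we prove that every round removes a suboptimal action from the model for the rest of the run. Lemma~\ref{lem:amortized} then charges the cost of learning to the removed actions. Define the gap of a state--action pair by
\[
 \Delta_i^a=v_i^*-q_i^a(v^*)\ge0.
\]
Let $M\le n(A-1)$ be the number of pairs with a positive gap, and let $\Delta_*$ be the smallest positive gap, with $\Delta_*=\infty$ if $M=0$. The algorithm knows neither quantity. We begin with three standard estimates that relate gaps to residuals.

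\begin{lemma}\label{lem:gaps}
Let $w\in\R^n$ and $\rho=\norm{F(w)}_\infty$.
\begin{enumerate}
\item[(a)] Every pair $(i,a)$ satisfies $|w_i-q_i^a(w)-\Delta_i^a|\le2\Lambda\rho$.
\item[(b)] If $\norm{z-w}_\infty\le\rho$ and $a=\pi_z(i)$, then $\Delta_i^a\le2\Lambda\rho$.
\item[(c)] The value $x$ of any policy $\pi$ satisfies $\norm{F(x)}_\infty\le2\Lambda\max_i\Delta_i^{\pi(i)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $e=w-v^*$, so that $\norm e_\infty\le\Lambda\rho$ by \eqref{eq:basic}. The left side of (a) equals $|e_i-\gamma P_i^ae|\le2\Lambda\rho$. For (b), let $a^*=\pi_{v^*}(i)$. Since $q_i^{a^*}(z)\le q_i^a(z)$,
\[
 \Delta_i^a=q_i^{a^*}(v^*)-q_i^a(v^*)\le2\gamma\norm{z-v^*}_\infty\le2\gamma(\Lambda+1)\rho\le2\Lambda\rho,
\]
where the last step uses $\gamma\Lambda=\Lambda-1$. For (c), the $i$-th entry of $J_\pi(v^*-x)=J_\pi v^*-r_\pi$ is $\Delta_i^{\pi(i)}$. The last two inequalities in \eqref{eq:basic} now give the claim.
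\end{proof}

We call round $t$ \emph{complete} if the algorithm does not return during it. In that case $\rho_{t+1}>0$, since $F(w_k)=0$ would imply $F(v_k)=0$ by \eqref{eq:v}.

\begin{lemma}\label{lem:removal}
Every complete round $t$ produces a nonempty set $D_{t+1}$. For each $i\in D_{t+1}$, the pair $(i,\pi_t(i))$ has a positive gap and is not used by any later model policy. Consequently, $\sum_t|D_{t+1}|\le M$, where the sum is over the complete rounds.
\end{lemma}
\begin{proof}
\emph{An action is removed.}
We argue by induction on $t$, so that $D_0,\ldots,D_t$ are nonempty and Lemma~\ref{lem:valid} applies to all calls made so far. Thus $x_t$ is the value of $\pi_t$ and $\hat r=r_{\pi_t}$. Lemma~\ref{lem:gaps}(a), applied at $\bar w_{t+1}$, shows that the test in line~\ref{line:test} of Algorithm~\ref{alg:outer} satisfies
\begin{equation}\label{eq:test}
 \Delta_i^{\pi_t(i)}>6\Lambda\rho_{t+1}
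 \quad\Longrightarrow\quad i\in D_{t+1}
 \quad\Longrightarrow\quad \Delta_i^{\pi_t(i)}>2\Lambda\rho_{t+1}.
\end{equation}
By \eqref{eq:N}, $\gamma^N\le e^{-N/\Lambda}\le1/(16\Lambda^2)$. Hence \eqref{eq:w}, \eqref{eq:Q} and Lemma~\ref{lem:gaps}(c) give
\[
 0<\rho_{t+1}\le\gamma^N\norm{F(x_t)}_\infty\le\frac1{8\Lambda}\max_i\Delta_i^{\pi_t(i)}.
\]
By \eqref{eq:test}, a state attaining this maximum belongs to $D_{t+1}$.

\emph{A removed action does not return.}
Let $i\in D_{t+1}$. The gap of $(i,\pi_t(i))$ exceeds $2\Lambda\rho_{t+1}$ by \eqref{eq:test}. The next call of Algorithm~\ref{alg:inner} gives $i$ the base point $\bar w_{t+1}$, and from then on the base point of $i$ is always a checkpoint $\bar w_s$ with $s\ge t+1$. We have $\rho_s\le\rho_{t+1}$ by \eqref{eq:Q}. Lemma~\ref{lem:gaps}(b) therefore shows that every later model action in state $i$ has a gap of at most $2\Lambda\rho_{t+1}$, so it differs from $\pi_t(i)$. Each of the $M$ pairs with a positive gap is thus removed at most once.
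\end{proof}

We now state the main result. Its first bound does not depend on the initial vector or on the sizes of the gaps. Its second bound quantifies the local phase.

\begin{theorem}\label{thm:finite}
For every MDP and every $v_0\in\R^n$, Algorithm~\ref{alg:outer} returns $v_K=v^*$ after
\begin{equation}\label{eq:K}
 K\le n+(M+1)(N+5L+6)=O\bigl(nA(\log n+\Lambda\log2\Lambda)\bigr)
\end{equation}
iterations. It makes at most $3K+1$ queries, of which at most $n+5(L+1)(M+1)$ are learning queries. Moreover, if $k_0\ge0$ is the least integer with $\gamma^{k_0}\norm{F(v_0)}_\infty<\Delta_*/(6\Lambda)$, then
\begin{equation}\label{eq:local}
 K\le k_0+8n+N+2.
\end{equation}
\end{theorem}
\begin{proof}
\emph{The uniform bound.}
Every round has finitely many iterations, and by Lemma~\ref{lem:removal} at most $M$ rounds are complete. The algorithm therefore returns within $M+1$ rounds, and the returned vector is $v^*$ because its residual is zero. By Lemmas~\ref{lem:amortized} and~\ref{lem:removal}, the calls of Algorithm~\ref{alg:inner} make at most $n+2+4(L+1)M$ learning queries. The tests add at most $(L+1)(M+1)$, so the total is at most $n+5(L+1)(M+1)$. There is one iteration for each learning query, and there are at most $N+1$ other iterations in each round. This proves \eqref{eq:K}, where we use $M+1\le nA$. Apart from the query at $v_0$, each iteration makes at most three queries.

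\emph{The local bound.}
By Lemma~\ref{lem:amortized}, consecutive checkpoints are separated by at most $(L+1)+3n+(N+1)\le4n+N+1$ iterations. Unless the algorithm returns earlier, it thus reaches a checkpoint $\bar w_{t+1}=w_k$ with $t\ge0$ and $k_0\le k\le k_0+4n+N+1$. By \eqref{eq:Q}, this checkpoint satisfies $6\Lambda\rho_{t+1}<\Delta_*$. It follows from \eqref{eq:test} that $D_{t+1}$ contains every state in which $\pi_t$ has a positive gap. By Lemma~\ref{lem:gaps}(b), all actions of $\pi_{\bar w_{t+1}}$ have gap zero. Hence all actions of $\pi_{t+1}$ have gap zero, and Lemma~\ref{lem:gaps}(c) gives $F(x_{t+1})=0$. The test, the call of Algorithm~\ref{alg:inner} and the iteration with this proposal take at most $(L+1)+3n+1\le4n+1$ iterations, after which the algorithm returns. This proves \eqref{eq:local}.
\end{proof}

The local theorem of \citet[Theorem~4.3]{ZhouMoYu2026} leaves two possibilities, finite termination or an eventual Q-order $1+\nu$. For LQN the first one always occurs, within an explicit number of iterations. Ties between optimal actions are harmless, because the test never removes an action with gap zero, however often the greedy policy changes. When $\Lambda\log2\Lambda\ge\log n$, the bound \eqref{eq:K} has the same order as the iteration bound for PI, with three queries in place of each policy evaluation.

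\begin{remark}
Theorems~\ref{thm:global} and~\ref{thm:finite} also hold for discounted turn-based stochastic games, in which $(Tv)_i$ is a minimum over the actions in some states. It suffices to take absolute values in the test and to measure gaps by $|v_i^*-q_i^a(v^*)|$. The operator is still a $\gamma$-contraction, and the proof of Lemma~\ref{lem:gaps}(b) is symmetric between the two players.
\end{remark}

\section{Query Complexity and Computational Cost}\label{sec:complexity}
In this section, we show that the product $nA$ in Theorem~\ref{thm:finite} cannot be avoided by a deterministic method. We then replace the learning queries by differences of residuals, and finally account for the arithmetic.

\subsection{A Lower Bound for Deterministic Methods}
The lower bound concerns the queries of Section~\ref{sec:queries}, and it allows unlimited computation between them. It covers VI, Anderson acceleration, Broyden's methods and QPI, as well as exact, modified and inexact PI when their linear systems are accessed through learning queries. It does not cover methods that also see the $Q$-factors of non-greedy actions. The proof answers the queries adaptively. After every $n-1$ queries it adds an action that is optimal in all states but was not greedy at any queried point.

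\begin{theorem}\label{thm:lower}
Let $n\ge2$, $A\ge1$ and $0<\gamma<1$. Consider a deterministic method that makes at most $A(n-1)$ residual and learning queries and then outputs a vector. There is an MDP with $n$ states, $A$ actions and discount factor $\gamma$ on which the output differs from $v^*$. This holds even if each residual query also reveals the greedy policy, and the MDP can be chosen with rewards in $(0,1)$, positive transition probabilities and a unique optimal policy.
\end{theorem}
\begin{proof}
Write $\hat v=(v,1)\in\R^{n+1}$ for $v\in\R^n$, and let $\iota=(\one,0)\in\R^{n+1}$. Let $\mathcal X$ be the set of matrices $X=[\,I-\gamma P,\ -r\,]\in\R^{n\times(n+1)}$, where $P$ is stochastic with positive entries and $r\in(0,1)^n$. It is a nonempty, relatively open subset of the affine space $\{X:X\iota=(1-\gamma)\one\}$. For $X\in\mathcal X$, the equation $X\hat x=0$ has a unique solution $x=x(X)$, which depends continuously on $X$. A list $(X^1,\ldots,X^a)$ of such matrices defines an MDP with $a$ actions and residual $F^a(v)=\min_{b\le a}X^b\hat v$. We put $F^0\equiv+\infty$.

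The \emph{query vector} of a residual query at $v$ is $\hat v$, and that of a learning query $(z,u)$ is $(u,0)$. By adding queries, we may assume that there are exactly $A(n-1)$ of them, and we divide them into $A$ stages of $n-1$ queries. Let $Z_a$ be the set of points of the residual queries in the first $a$ stages, with $Z_0=\emptyset$.

We maintain the following property at the start of stage $a$. The matrices $X^1,\ldots,X^{a-1}$ are fixed, all answers given so far are those of the MDP $(X^1,\ldots,X^{a-1})$, and the relatively open set
\[
 \mathcal U_a=\bigl\{X\in\mathcal X:\ X\hat z>F^{a-1}(z)\text{ for all }z\in Z_{a-1},\ \ F^{a-1}(x(X))>0\bigr\}
\]
is nonempty. This holds for $a=1$, since $\mathcal U_1=\mathcal X$. For $X\in\mathcal U_a$, the MDP $(X^1,\ldots,X^{a-1},X)$ gives the same answers in the first $a-1$ stages, because action $a$ is not greedy in any state at any point of $Z_{a-1}$. Its optimal value vector is $x(X)$, and its only optimal policy takes action $a$ everywhere.

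\emph{Answers within a stage.}
Let $W$ be the span of $\iota$ and the query vectors received so far in stage $a$. We keep a matrix $X\in\mathcal U_a$ that is injective on $W$. Initially any element of $\mathcal U_a$ will do, as $X\iota\ne0$. Let $y$ be the next query vector. If $y\in W$ or $Xy\notin XW$, we leave $X$ unchanged. Otherwise, since $\dim W\le n-1$, there is a vector $g\in\R^n\setminus XW$. Choose a row vector $\varphi$ that vanishes on $W$ and has $\varphi y=1$, and replace $X$ by $X+\varepsilon g\varphi$. As $\varphi\iota=0$, this matrix lies in $\mathcal U_a$ for small $\varepsilon>0$, and it maps $y$ outside $XW$. In every case, $X$ is now injective on $W+\R y$, and we answer the query according to the MDP $(X^1,\ldots,X^{a-1},X)$.

A change of $X$ that stays in $\mathcal U_a$ and vanishes on $W$ preserves all earlier answers. Indeed, each earlier residual query point $z$ has $z\in Z_{a-1}$ or $\hat z\in W$, so its residual and its greedy policy are unchanged. An earlier learning query either belongs to a previous stage and does not involve action $a$, or has its query vector in $W$.

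At the end of the stage, fix $X^a=X$ and put $x=x(X^a)$. Since $X^a\hat x=0$ and $X^a$ is injective on $W$, we have $\hat x\notin W$. Choose a row vector $\psi$ that vanishes on $W$ and has $\psi\hat x=1$.

\emph{Passing to the next stage.}
Suppose that $a<A$. With $e_{n+1}$ the last coordinate vector, set
\[
 X_\varepsilon=X^a+\varepsilon\one(e_{n+1}^\top-2\psi),\qquad x_\varepsilon=x(X_\varepsilon).
\]
The perturbation vanishes on $\iota$, so $X_\varepsilon\in\mathcal X$ for small $\varepsilon>0$. If $z$ was the point of a residual query in stage $a$, then $X_\varepsilon\hat z=X^a\hat z+\varepsilon\one>F^a(z)$. If $z\in Z_{a-1}$, then $X^a\hat z>F^{a-1}(z)\ge F^a(z)$, and so $X_\varepsilon\hat z>F^a(z)$ for small $\varepsilon$. Finally, $x_\varepsilon\to x$ as $\varepsilon\to0$. For small $\varepsilon>0$ we therefore have $F^{a-1}(x_\varepsilon)>0$ and, from $X_\varepsilon\hat x_\varepsilon=0$,
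\[
 X^a\hat x_\varepsilon=\varepsilon(2\psi\hat x_\varepsilon-1)\one>0.
\]
Thus $F^a(x_\varepsilon)>0$ and $X_\varepsilon\in\mathcal U_{a+1}$, which completes the induction.

\emph{Two indistinguishable MDPs.}
For $a=A$ and small $\varepsilon>0$, the matrix $X'=X^A+\varepsilon\one\psi$ belongs to $\mathcal U_A$ and agrees with $X^A$ on $W$. The MDPs $(X^1,\ldots,X^{A-1},X^A)$ and $(X^1,\ldots,X^{A-1},X')$ therefore give the same answers, and the method has the same output on both. Their optimal value vectors differ, because $X'\hat x=\varepsilon\one\ne0$. The output is wrong for at least one of them.
\end{proof}

Let $Q(n,A,\gamma)$ be the least worst-case number of residual and learning queries with which a deterministic method can compute $v^*$. Theorems~\ref{thm:finite} and~\ref{thm:lower} give
\begin{equation}\label{eq:sandwich}
 A(n-1)<Q(n,A,\gamma)=O\bigl(nA(\log n+\Lambda\log2\Lambda)\bigr).
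\end{equation}
For each fixed $\gamma$, this determines $Q$ up to a factor $O(\log n)$, uniformly in $n$ and $A$.

\subsection{A Derivative-Free Variant}
Classical secant methods use function values only. LQN can be put in this form by choosing the base points at random, provided that $A$ is known. Fix $\delta\in(0,1)$ and put $\rho_0=\norm{F(v_0)}_\infty$. In round $t$, draw $z$ uniformly from the cube $\{z:\norm{z-\bar w_t}_\infty\le\rho_t\}$, query $F(z)$, and call $\textsc{Inner-Learning}(D_t,z)$. Whenever a product $J(z)u$ at this base point is needed and $u\ne0$, use instead
\begin{equation}\label{eq:difference}
 \frac{\norm u_\infty}{\sigma_t}\left(F\Bigl(z+\sigma_t\frac{u}{\norm u_\infty}\Bigr)-F(z)\right),
 \qquad \sigma_t=\frac{\delta\rho_t}{(nA)^3}.
\end{equation}
For $u=0$, use the zero vector. Should a matrix $Y$ be singular or a set $D_t$ be empty, continue with plain iterations only.

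\begin{proposition}\label{prop:free}
This variant makes only residual queries, namely one at $v_0$, at most three in each iteration, and one more in each round. It always satisfies \eqref{eq:Q} and \eqref{eq:R}. For every MDP and every $v_0$, with probability at least $1-\delta$ it returns $v^*$ within the iteration bounds \eqref{eq:K} and \eqref{eq:local}.
\end{proposition}
\begin{proof}
The query count follows from the construction, and the proof of Theorem~\ref{thm:global} allows arbitrary proposals. For termination, first consider the run with random base points and exact learning queries. In Lemma~\ref{lem:removal} and Theorem~\ref{thm:finite}, the location of a base point enters only through Lemma~\ref{lem:gaps}(b), which applies to every point of the cube. This run therefore satisfies \eqref{eq:K} and \eqref{eq:local}, and it draws at most $M+1\le nA$ base points.

Condition on the history before the draw in round $t$. Fix a state $i$ and two actions $a\ne b$, and write $q_i^a(y)-q_i^b(y)=c^\top y+d$. If $c=0$, this function has constant sign. If $c\ne0$, it has constant sign on the cube of radius $\sigma_t$ around $z$ unless $|c^\top z+d|\le\sigma_t\norm c_1$. Choose $j$ with $|c_j|\ge\norm c_1/n$. Given the other coordinates of $z$, the last event confines $z_j$ to an interval of length at most $2n\sigma_t$, so its probability is at most $n\sigma_t/\rho_t$. A union bound over at most $nA$ base points and $nA^2$ triples $(i,a,b)$ gives a total probability of at most
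\[
 nA\cdot nA^2\cdot\frac{n\delta}{(nA)^3}=\delta.
\]
Outside this event, the greedy policy is constant on the small cube around each base point, and so \eqref{eq:difference} equals $J(z)u$ for all $u\ne0$. By induction over the queries, the variant with the same random draws then coincides with the run just analyzed.
\end{proof}

\subsection{Computational Cost Per Iteration}
Apart from their queries, the updates \eqref{eq:w} and \eqref{eq:v} cost $O(n)$ operations. A step of \eqref{eq:sweep} costs $O(n|B_l|)$ operations and makes one learning query. Line~\ref{line:normalize} of Algorithm~\ref{alg:inner} costs $O(n|C|^2)$ operations and makes $|C|$ learning queries. Hence the first $k$ iterations need $O(kn^2)$ operations in addition to the queries, and the method stores $O(n^2)$ numbers, independently of $A$.

With dense transition matrices, a query can be answered in $O(An^2)$ operations. The amortized cost of an iteration is then $O(An^2)$, as for VI, compared with the worst-case cost $O(n^3+An^2)$ of an iteration of LSQN. When the transition rows can be read directly, other exact solvers are available \citep{GST2026}, and we do not claim the best total running time in that setting.

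\section{Conclusion}
This paper gives a quasi-Newton method for discounted MDPs that decreases the Euclidean Bellman residual in every iteration, converges at the linear rate of VI, and terminates within a number of queries that is optimal up to a factor $O(\log n)$ for a fixed discount factor. The results concern exact arithmetic, and we have not studied the floating-point behavior of the layered model. It remains open whether the factor $\log n$ in \eqref{eq:sandwich} is necessary, how $Q(n,A,\gamma)$ depends on $\gamma$, and whether Theorem~\ref{thm:lower} extends to randomized methods.

\begin{thebibliography}{99}
\setlength{\itemsep}{2pt}

\bibitem[Abaffy et~al.(1984)]{ABS1984}
J.~Abaffy, C.~G. Broyden, and E.~Spedicato.
A class of direct methods for linear systems.
\emph{Numerische Mathematik}, 45:361--376, 1984.

\bibitem[Bentley and Saxe(1980)]{BentleySaxe1980}
J.~L. Bentley and J.~B. Saxe.
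Decomposable searching problems I: Static-to-dynamic transformation.
\emph{Journal of Algorithms}, 1(4):301--358, 1980.

\bibitem[Chen et~al.(2024)]{CLY2024}
X.~Chen, Y.~Li, and M.~Yannakakis.
Computing a fixed point of contraction maps in polynomial queries.
arXiv:2403.19911, 2024.

\bibitem[Fearnley(2026)]{Fearnley2026}
J.~Fearnley.
How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time.
arXiv:2612.02217, 2026.

\bibitem[Feinberg and Huang(2014)]{FeinbergHuang2014}
E.~A. Feinberg and J.~Huang.
The value iteration algorithm is not strongly polynomial for discounted dynamic programming.
\emph{Operations Research Letters}, 42(2):130--131, 2014.

\bibitem[Feinberg et~al.(2014)]{FHS2014}
E.~A. Feinberg, J.~Huang, and B.~Scherrer.
Modified policy iteration algorithms are not strongly polynomial for discounted dynamic programming.
\emph{Operations Research Letters}, 42(6--7):429--431, 2014.

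\bibitem[Gargiani et~al.(2024)]{Gargiani2024}
M.~Gargiani, R.~Sieber, E.~Balta, D.~Liao-McPherson, and J.~Lygeros.
Inexact policy iteration methods for large-scale Markov decision processes.
arXiv:2404.06136, 2024.

\bibitem[Gay(1979)]{Gay1979}
D.~M. Gay.
Some convergence properties of Broyden's method.
\emph{SIAM Journal on Numerical Analysis}, 16(4):623--630, 1979.

\bibitem[Graur et~al.(2026)]{GST2026}
A.~Graur, A.~Sidford, and T.-W. Tu.
Randomization for faster exact optimization of discounted Markov decision processes.
arXiv:2606.05110, 2026.

\bibitem[Hansen et~al.(2013)]{HMZ2013}
T.~D. Hansen, P.~B. Miltersen, and U.~Zwick.
Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor.
\emph{Journal of the ACM}, 60(1), Article~1, 2013.

\bibitem[MacQueen(1967)]{MacQueen1967}
J.~MacQueen.
A test for suboptimal actions in Markovian decision problems.
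\emph{Operations Research}, 15(3):559--561, 1967.

\bibitem[Puterman(1994)]{Puterman1994}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, New York, 1994.

\bibitem[Scherrer(2016)]{Scherrer2016}
B.~Scherrer.
Improved and generalized upper bounds on the complexity of policy iteration.
\emph{Mathematics of Operations Research}, 41(3):758--774, 2016.

\bibitem[Sharifi Kolarijani and Mohajerin Esfahani(2026)]{QPI2026}
M.~A. Sharifi Kolarijani and P.~Mohajerin Esfahani.
From optimization to control: Quasi-policy iteration.
\emph{IEEE Transactions on Automatic Control}, 71(6):3880--3893, 2026.

\bibitem[van den Brand et~al.(2019)]{BNS2019}
J.~van den Brand, D.~Nanongkai, and T.~Saranurak.
Dynamic matrix inverse: Improved algorithms and matching conditional lower bounds.
arXiv:1905.05067, 2019.

\bibitem[Ye(2011)]{Ye2011}
Y.~Ye.
The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate.
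\emph{Mathematics of Operations Research}, 36(4):593--603, 2011.

\bibitem[Zhang et~al.(2020)]{Zhang2020}
J.~Zhang, B.~O'Donoghue, and S.~Boyd.
Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations.
\emph{SIAM Journal on Optimization}, 30(4):3170--3197, 2020.

\bibitem[Zhou et~al.(2026)]{ZhouMoYu2026}
W.~Zhou, Y.~Mo, and W.~Yu.
A globally convergent line-search quasi-Newton method for discounted Markov decision processes.
arXiv:2611.11073, 2026.

\end{thebibliography}
\end{document}
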